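\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{question}{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tint}{\theta_{\mathrm{int}}}
\newcommand{\tpt}{\theta_{\mathrm{pt}}}
\newcommand{\tlay}{\theta_{\mathrm{lay}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

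\title[Pointwise transfer of approximation rates]{Pointwise transfer of approximation rates\\ from functions to measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hamm and Khurana showed that approximation rates in $\LL_p$ transfer to the Wasserstein distance $\W_p$ when $p<\infty$ and all densities are bounded below. We strengthen their theorem in three ways. First, we prove a pointwise version: there is one coupling that moves each point no farther than a constant times a truncated fractional maximal function of the error at that point. The approximating measure is arbitrary, the target density may vanish at the boundary, and the coupling serves all $1\le p\le\infty$ with the same constant. Second, we find the exact rate at which $\LL_q$ error transfers to $\W_p$ error for all $1\le p,q\le\infty$, logarithms included, when the target is bounded below by any power of the distance to the boundary. Third, we prove converses. In particular, for targets bounded below, the pointwise estimate holds on a bounded open set if and only if that set supports the $\LL_1$ Sobolev--Poincar\'e inequality. The argument combines a weighted Poincar\'e inequality with Strassen's theorem.
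\end{abstract}

\maketitle

\section{Introduction}

The error of an approximation scheme is usually known in a Lebesgue norm. When the objects being approximated are probability densities, one often wants the error in a transport distance instead. For a metric $\varrho$, a class of data $\mc D$ and a class of approximants $\mc A$, the local and global approximation powers are
\[
\dist(x,\mc A)_\varrho=\inf_{y\in\mc A}\varrho(x,y),\qquad \mc E(\mc D,\mc A)_\varrho=\sup_{x\in\mc D}\dist(x,\mc A)_\varrho .
\]
For a class $\mc F$ of probability densities, write $\mc M_{\mc F}=\{f\dd x:f\in\mc F\}$. Hamm and Khurana \cite[Theorem 3.4]{HK} proved that $\mc E(\mc M_{\mc F},\mc M_{\mc A})_{\W_p}\le C\mc E(\mc F,\mc A)_{\LL_p}$, together with its local analogue. Both follow from their inequality
\begin{equation}\label{eq:HK}
\W_p(f\dd x,g\dd x)\le C_{\Omega,d,p}\,m^{-1/p'}\|f-g\|_{\LL_p(\Omega)},\qquad f,g\ge m>0,\quad 1<p<\infty,
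\end{equation}
where $\Omega\subset\R^d$ is a bounded Lipschitz or John domain.

This paper has three aims: to replace \eqref{eq:HK} by a pointwise estimate, to deduce the best possible transfer rates, and to decide on which domains the pointwise estimate is true.

\subsection{Pointwise transfer}

Inequality \eqref{eq:HK} bounds one average of the displacement by one average of the error. It does not say where mass has to move, and it excludes approximants that vanish or are singular. This suggests two questions.

\begin{question}\label{Q:pointwise}
Can a target $\mu$ be coupled with an arbitrary approximant $\nu$ so that the displacement of each point is controlled by the error $|\mu-\nu|$ in the balls around that point?
\end{question}

\begin{question}\label{Q:rates}
For $p,q\in[1,\infty]$, what is the smallest function $\omega$, up to constants, for which $\mc E(\mc M_{\mc F},\mc M_{\mc A})_{\W_p}\le C\omega(\mc E(\mc F,\mc A)_{\LL_q})$? How does it change when the targets decay at the boundary?
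\end{question}

Our main result answers Question~\ref{Q:pointwise}.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]\label{thm:intro1}
Let $\Omega$ be a bounded John domain, let $\beta\ge0$, and let $\lambda=m\dist(x,\partial\Omega)^\beta\dd x$ on $\Omega$. Let $\mu\ge\lambda$ and $\nu$ be probability measures on $\overline\Omega$. Then some coupling $\pi$ of $\mu$ and $\nu$ satisfies
\[
|x-y|\le C_{\Omega,\beta}\sup_{0<r\le\diam\Omega} r\min\left\{1,\frac{|\mu-\nu|(B(x,r))}{\lambda(B(x,r))}\right\}\qquad\text{for $\pi$-a.e. }(x,y).
\]
\end{theorem}

The full statement allows any doubling measure $\lambda$ that satisfies a scale-invariant Sobolev inequality. For $\beta=0$ it gives \eqref{eq:HK} for all $p\in[1,\infty]$, with a constant independent of $p$ and no lower bound on $g$. It also gives
\begin{equation}\label{eq:endpointintro}
\W_\infty(f\dd x,g\dd x)\le C_\Omega\, m^{-1}\|f-g\|_{\LL_d(\Omega)},\qquad f\ge m,\quad g\ge0 .
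\end{equation}
A rate in $\LL_d$ therefore transfers to every Wasserstein distance at once.

\subsection{Sharp transfer rates}

Integrating the pointwise bound answers Question~\ref{Q:rates}.

\begin{theorem}[Informal statement of Theorem~\ref{thm:rates}]\label{thm:intro2}
Let $\Omega$ be a bounded connected Lipschitz domain, $d\ge2$, and $p,q\in[1,\infty]$. For targets $f\ge m\dist(\cdot,\partial\Omega)^\beta$ and arbitrary approximating densities, the optimal function is $\omega(\eps)=\eps^\theta\log^b(e+1/\eps)$, where
\[
\theta=\min\left\{1,\ \frac qp+\frac qd,\ \frac{1+(d+\beta)/p}{\beta+d/q},\ \frac{1+(1+\beta)/p}{\beta+1/q}\right\}.
\]
The power $b$ is zero except in two explicit critical cases, where it equals $1/p$ and $1/p-1/q$ respectively.
\end{theorem}

For $q=p\in(1,\infty)$, the linear transfer of \cite{HK} thus persists exactly when $\beta\le p'$. Beyond that, the exponent is $(p+1+\beta)/(\beta p+1)$. As $\beta\to\infty$ this decreases to $1/p$, the exponent found in \cite{HK} for densities with no lower bound.

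\subsection{Necessity}

Neither the bound nor its geometric hypothesis can be improved in general.

\begin{theorem}[Informal statement of Proposition~\ref{prop:lower} and Theorem~\ref{thm:converse}]
Let $\lambda$ in Theorem~\ref{thm:intro1} be a probability measure, and let $p>1$. The $\LL_p(\lambda)$ norm of the pointwise bound is comparable to $\W_p(\lambda,\nu)$, up to an additive $O(\eps)$, for every probability measure $\nu\ge(1-\eps)\lambda$ on $\overline\Omega$. Moreover, \eqref{eq:endpointintro} holds on a bounded open set if and only if that set supports the $\LL_1$ Sobolev--Poincar\'e inequality.
\end{theorem}

\subsection{Prior Work}

For finite $p$, it is known that one lower bound suffices. One has $\W_p(\mu,\nu)\le p\|\mu-\nu\|_{\dot H^{-1,p}(\mu)}$; see Dolbeault, Nazaret and Savar\'e \cite{DNS}, Peyre \cite{Peyre} for $p=2$, and Ledoux \cite{Ledoux}. Niles-Weed and Berthet \cite{NWB} give related bounds in Besov norms. Combined with a Sobolev--Poincar\'e inequality, weighted or not, this comparison gives linear bounds in Lebesgue norms. We therefore do not regard the upper bounds in Theorem~\ref{thm:intro2} with $p<\infty$ and $\omega(\eps)=\eps$ as new. The comparison is not pointwise, and it degenerates as $p\to\infty$.

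For $p=\infty$, Garc\'ia Trillos and Slep\v cev \cite{GTS} bound $\W_\infty$ by $\|f-g\|_{\LL_\infty}$ on Lipschitz domains when both densities are bounded above and below. Borda and Cuenin \cite{BC} extend the dual Sobolev comparison to $p=\infty$ on compact manifolds, with a constant that blows up when either lower bound tends to zero. When both densities are bounded below, \eqref{eq:endpointintro} can be obtained from the bounded solutions of the divergence equation studied by Bourgain and Brezis \cite{BB}.

The closest work to Theorem~\ref{thm:intro2} is that of Wolansky \cite{Wol}. He bounds $\W_p(\mu+\eps\sigma,\mu)$ for a signed measure $\sigma$ with exponent $\min\{1,1/p+1/N\}$, where $N$ is a dimension attached to $\mu$, and he obtains a log-Lipschitz bound in the critical case. Our exponent for $q=1$ is his.

The closest work to Theorem~\ref{thm:intro1} is that of Sodin and Tsirelson \cite{ST}, which builds on Laczkovich \cite{Lac}. They bound the $\W_\infty$ distance to Lebesgue measure on $\R^d$ in terms of a connecting vector field, by checking a marriage condition. Proposition~\ref{prop:coupling} carries out that idea for doubling measures and a radius that varies from point to point. Local estimates of a different kind, for the optimal coupling, belong to large-scale regularity theory \cite{GHO,GKT}.

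Our other ingredient, Proposition~\ref{prop:poincare}, is an inequality of Meyers--Ziemer type \cite{MZ}. For Lebesgue measure on a cube it is due to Franchi, P\'erez and Wheeden \cite{FPW}; see also \cite{MPW,BMOPR}. We follow the classical scheme of covering level sets by balls. We give the proof because we cannot assume a Poincar\'e inequality on balls.

To our knowledge, the pointwise coupling, the one-sided endpoint \eqref{eq:endpointintro}, the nonlinear rates for $q>1$, and the converses have not appeared before.

\subsection{Outline}
Section~\ref{sec:background} fixes notation and describes the reference measures. Section~\ref{sec:pointwise} proves the pointwise theorem and its converses. Section~\ref{sec:rates} derives the sharp rates and applies them to approximation schemes. The appendices verify our hypotheses on domains and construct the extremal examples.

\section{Background}\label{sec:background}

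\subsection{Notation}
Balls $B=B(x,r)$ are closed Euclidean balls, and $aB=B(x,ar)$. The conjugate exponent of $p$ is $p'$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when this holds in both directions. Measures are nonnegative Borel measures, and a density is a probability density.

Lipschitz functions are defined on all of $\R^d$, and
\[
|\nabla u|(x):=\limsup_{y\to x}\frac{|u(y)-u(x)|}{|y-x|}.
\]
Lebesgue almost everywhere, this is the length of the gradient. For $B=B(x,r)$ we use the cutoff $\chi_B(y)=\min\{1,(2-|y-x|/r)_+\}$. It satisfies $\one_B\le\chi_B\le\one_{2B}$ and $|\nabla\chi_B|\le r^{-1}\one_{2B}$.

The \emph{covering lemma} is the fact that a family of balls with bounded positive radii has a countable disjoint subfamily $\{B_i\}$ such that $\{5B_i\}$ covers its union.

\subsection{Optimal Transport}
Let $\mu,\nu$ be measures of equal finite mass on a compact set $X\subset\R^d$. The set $\Pi(\mu,\nu)$ of couplings consists of the measures on $X\times X$ with first marginal $\mu$ and second marginal $\nu$. For $p\in[1,\infty]$,
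\[
\W_p(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\|x-y\|_{\LL_p(\pi)}.
\]
We use Strassen's theorem \cite[Theorem 11]{Strassen} in the following form. If $F\subset X\times X$ is closed and
\begin{equation}\label{eq:strassen}
\nu(A)\le\mu(\{x:(x,y)\in F\text{ for some }y\in A\})\quad\text{for all compact }A\subset X,
\end{equation}
then some $\pi\in\Pi(\mu,\nu)$ is concentrated on $F$.

\subsection{Reference measures and domains}
Throughout, $\lambda$ is a finite measure with compact support $X\subset\R^d$, and $L=\diam X>0$. We write $\av{u}_B=\lambda(B)^{-1}\int_Bu\dd\lambda$.

\begin{definition}
The measure $\lambda$ is \emph{doubling} if $\lambda(2B)\le D\lambda(B)$ for all balls centered in $X$. It is \emph{admissible} if, in addition, there are $\kappa\in(1,\infty)$ and $S>0$ such that
\begin{equation}\label{eq:S}
\av{u^\kappa}_B^{1/\kappa}\le Sr\av{|\nabla u|}_B
\end{equation}
whenever $B=B(x,r)$ with $x\in X$, and $u\ge0$ is a Lipschitz function that vanishes outside $B$ and has $\lambda(u>0)\le\lambda(X)/2$.
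\end{definition}

Multiplying $\lambda$ by a positive number does not change $D$, $S$ or $\kappa$.

\begin{definition}
A nonempty bounded open set $\Omega\subset\R^d$ is a \emph{Sobolev--Poincar\'e domain} if
\begin{equation}\label{eq:SP}
\inf_{c\in\R}\|u-c\|_{\LL_{d'}(\Omega)}\le C_\Omega\|\nabla u\|_{\LL_1(\Omega)}\quad\text{for all Lipschitz }u.
\end{equation}
Put $\delta(x)=\dist(x,\partial\Omega)$. We call $\Omega$ a \emph{John domain} if there are $x_0\in\Omega$ and $c>0$ such that every $x\in\Omega$ is joined to $x_0$ by a curve $\Gamma$ in $\Omega$, parametrized by arclength from $x$, with $\delta(\Gamma(t))\ge ct$.
\end{definition}

Bounded connected Lipschitz domains are John domains, and John domains satisfy \eqref{eq:SP} \cite{Boj}. Following a John curve for length $r/8$, or until it reaches $x_0$, gives a constant $c_0\in(0,1/16]$ with the following property:
\begin{equation}\label{eq:cork}
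\text{if $x\in\overline\Omega$ and $0<r\le\diam\Omega$, some $y\in\Omega\cap B(x,r/4)$ has $\delta(y)\ge4c_0r$.}
\end{equation}

\begin{proposition}\label{prop:admissible}
Suppose that $\beta=0$ and $\Omega$ is a Sobolev--Poincar\'e domain, or that $\beta>0$, $d\ge2$ and $\Omega$ is a John domain. Then $\lambda=\delta^\beta\one_\Omega\dd x$ is admissible, and
\begin{equation}\label{eq:volume}
\lambda(B(x,r))\asymp r^d(r+\delta(x))^\beta,\qquad x\in\overline\Omega,\quad 0<r\le L.
\end{equation}
\end{proposition}

The proof uses standard arguments and is given in Appendix~\ref{app:admissible}.

\section{Pointwise approximation bounds}\label{sec:pointwise}

In this section we answer Question~\ref{Q:pointwise}. For a finite measure $\sigma$ on $X$, a function $0\le w\in\LL_1(\lambda)$ and $x\in X$, define
\begin{gather*}
M\sigma(x)=\sup_{0<r\le L}r\,\frac{\sigma(B(x,r))}{\lambda(B(x,r))},\qquad
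R\sigma(x)=\sup_{0<r\le L}r\min\left\{1,\frac{\sigma(B(x,r))}{\lambda(B(x,r))}\right\},\\
Tw(x)=\sup_{0<r\le L}\min\{r,\av{w}_{B(x,r)}\}.
\end{gather*}
By right continuity in $r$, the suprema may be taken over a countable set, so these functions are Borel.

\subsection{Main Technical Lemmas}

We begin with three properties of these maximal functions.

\begin{lemma}\label{lem:max}
Let $\lambda$ be doubling, and put $\Lambda=\max\{1,\sigma(X)/\lambda(X)\}$.
\begin{enumerate}[(i)]
\item Let $F=R\sigma$ or $F=Tw$. If $x,z\in X$ and $|x-z|\le KF(z)$, then $F(z)\le C_{D,K}F(x)$.
\item $M\sigma\in\LL_1(\lambda)$ and $T(M\sigma)\le3D^3R\sigma$.
\item $\Lambda R\sigma\le M\sigma$, and $\|R\sigma\|_{\LL_p(\lambda+\sigma)}\le C_D\Lambda^{1/p}\|R\sigma\|_{\LL_p(\lambda)}$ for $1\le p\le\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Proof of (i): Assume $F(z)>0$, and choose $r$ at which the expression defining $F(z)$ exceeds $F(z)/2$. Then $r>F(z)/2$, so $|x-z|\le2Kr$. The radius $r'=\min\{L,(2K+1)r\}\ge r$ satisfies
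\[
X\cap B(z,r)\subset B(x,r')\subset B(z,(4K+1)r).
\]
Use $r'$ in the definition of $F(x)$ and apply doubling.

Proof of (ii): Fix $B=B(x,r)$ with $r\le L$, and put
\[
M_r=\sup_{r\le t\le L}t\,\frac{\sigma(B(x,t))}{\lambda(B(x,t))}.
\]
Let $y\in X\cap B$. For $r\le t\le L$ we have $X\cap B(y,t)\subset B(x,\min\{2t,L\})\subset B(y,3t)$. Such radii therefore contribute at most $D^2M_r$ to $M\sigma(y)$. Rounding each smaller radius up to some $t_j=2^{-j}r$ gives
\[
M\sigma(y)\le D^2M_r+D\sum_{j\ge0}t_j\frac{\sigma(B(y,t_j))}{\lambda(B(y,t_j))}.
\]
For $t\le r$, Fubini's theorem and doubling give
\[
\int_B\frac{\sigma(B(y,t))}{\lambda(B(y,t))}\dd\lambda(y)\le\int_{2B}\int_{B(z,t)}\frac{\dd\lambda(y)}{\lambda(B(y,t))}\dd\sigma(z)\le D\sigma(2B).
\]
Since $r\sigma(2B)/\lambda(B)\le DM_r$, we obtain $\av{M\sigma}_B\le3D^3M_r$. The case $r=L$ gives integrability. The bound on $T(M\sigma)$ follows from $\min\{r,M_r\}\le R\sigma(x)$.

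Proof of (iii): The first inequality is clear if $\Lambda=1$. If $\Lambda>1$, then $R\sigma=L$ and $M\sigma\ge\Lambda L$.

For the second, suppose $R\sigma(x)>t>0$ and let $B=B(x,R\sigma(x))$. Then $\sigma(5B)\le\Lambda\lambda(5B)$. This follows from the definition of $R\sigma(x)$ if $5R\sigma(x)\le L$, and from $X\subset5B$ otherwise. By (i), $R\sigma>c_Dt$ on $X\cap B$. The covering lemma now gives
\[
\sigma(R\sigma>t)\le\sum_i\sigma(5B_i)\le\Lambda D^3\sum_i\lambda(B_i)\le\Lambda D^3\lambda(R\sigma>c_Dt).
\]
This implies the norm inequality for every $p$.
\end{proof}

The next proposition takes the place of Bogovskii's theorem in the argument of \cite{HK}.

\begin{proposition}\label{prop:poincare}
Let $\lambda$ be admissible, and let $\sigma$ be a finite measure on $X$. If $u$ is Lipschitz and $c$ is a median of $u$ with respect to $\lambda$, then
\[
\int|u-c|\dd\sigma\le C_{D,S,\kappa}\int|\nabla u|\,M\sigma\dd\lambda .
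\]
\end{proposition}

\begin{proof}
Treating $(u-c)_+$ and $(u-c)_-$ separately and rescaling, we may assume that $u\ge0$ is $1$-Lipschitz, that $\lambda(u>0)\le\lambda(X)/2$, and that $c=0$. Fix $\zeta=2^{-n}L$. For $t>0$ set
\[
u_t=\min\{1,\zeta^{-2}(u-t)_+\},\qquad G_t=\zeta^{-2}(|\nabla u|+\zeta)\one_{\{t\le u\le t+\zeta^2\}},
\]
and let $A_t=X\cap\{u\ge t+\zeta^2+\zeta\}$. Then
\begin{equation}\label{eq:ut}
|\nabla u_t|\le G_t,\qquad u_t\le u_t^\kappa+\zeta G_t .
\end{equation}
Since $\kappa>1$, we can choose $\eta=\eta_{D,S,\kappa}\in(0,1)$ with $(\eta/D)^{1/\kappa}>4S\eta$. We claim that for every $x\in A_t$ there is $r\in[\zeta,L]$ such that
\begin{equation}\label{eq:goodball}
r\av{G_t}_{B(x,r)}>\eta .
\end{equation}

Suppose not, and put $a_r=\av{u_t^\kappa}_{B(x,r)}$. Since $u_t=1$ on $B(x,\zeta)$, we have $a_\zeta=1$. For $B=B(x,r)$ with $\zeta\le r\le L/2$, apply \eqref{eq:S} to $\chi_Bu_t$ on $2B$. By \eqref{eq:ut},
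\[
(a_r/D)^{1/\kappa}\le S\big(2r\av{G_t}_{2B}+2\av{u_t}_{2B}\big)\le S\big(4r\av{G_t}_{2B}+2a_{2r}\big)\le2S(\eta+a_{2r}).
\]
Thus $a_r\ge\eta$ implies $a_{2r}\ge\eta$, and by induction $a_L\ge\eta$. On the other hand, $\chi_{B(x,2L)}=1$ near $X$. Applying \eqref{eq:S} to $\chi_{B(x,2L)}u_t$ on $B(x,4L)$ gives $a_L^{1/\kappa}\le4SL\av{G_t}_X\le4S\eta$. This contradicts the choice of $\eta$ and proves the claim.

The covering lemma gives disjoint balls $B_i=B(x_i,r_i)$ that satisfy \eqref{eq:goodball}, with $A_t\subset\bigcup_i5B_i$. For $y\in X\cap B_i$ we have $X\cap5B_i\subset B(y,\min\{6r_i,L\})\subset7B_i$, and so
\[
M\sigma(y)\ge D^{-3}r_i\,\sigma(5B_i)/\lambda(B_i).
\]
Together with \eqref{eq:goodball}, this yields
\[
\sigma(A_t)\le\sum_i\sigma(5B_i)\le\frac{D^3}{\eta}\int G_t\,M\sigma\dd\lambda .
\]
Integrating over $t>0$ gives
\[
\int(u-\zeta^2-\zeta)_+\dd\sigma\le\frac{D^3}{\eta}\int(|\nabla u|+\zeta)M\sigma\dd\lambda .
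\]
Since $M\sigma\in\LL_1(\lambda)$, letting $\zeta\to0$ finishes the proof.
\end{proof}

We now turn an inequality of this kind into a coupling. This step replaces the Benamou--Brenier formula. It needs no lower bound on $\nu$, because the hypothesis supplies one at the scale on which mass is moved.

\begin{proposition}\label{prop:coupling}
Let $\lambda$ be doubling, and let $\mu\ge\lambda$ and $\nu$ be measures of equal finite mass on $X$. Suppose that $0\le w\in\LL_1(\lambda)$ satisfies
\begin{equation}\label{eq:dual}
\left|\int\phi\dd(\mu-\nu)\right|\le\int|\nabla\phi|\,w\dd\lambda\quad\text{for all Lipschitz }\phi.
\end{equation}
Then there is $\pi\in\Pi(\mu,\nu)$ with $|x-y|\le C_D\,Tw(x)$ for $\pi$-a.e. $(x,y)$.
\end{proposition}

\begin{proof}
Put $a=\av{w}_X$. If $a=0$, then $\mu=\nu$. If $a\ge L$, then $Tw=L$ and every coupling works. So assume $0<a<L$, in which case $Tw\ge a$. Define
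\[
\rho(x)=\max\Big\{a,\ \sup_{z\in X}\Big(8D^4\,Tw(z)-\frac{|x-z|}{20}\Big)\Big\},\qquad x\in\R^d.
\]
This function is positive and $\frac1{20}$-Lipschitz. By Lemma~\ref{lem:max}(i), $8D^4Tw\le\rho\le C_DTw$ on $X$.

For $x\in X$ let $B_x=B(x,\rho(x))$. We have $\av{w}_{5B_x}\le Tw(x)$. Indeed, if $5\rho(x)\le L$, this follows from the definition of $Tw$, because $5\rho(x)>Tw(x)$. Otherwise the average equals $a$. Hence
\begin{equation}\label{eq:smallflux}
\int_{5B_x}w\dd\lambda\le\frac{\rho(x)\lambda(B_x)}{8D}.
\end{equation}
Testing \eqref{eq:dual} with $\chi_{\frac12B_x}$ gives $\nu(B_x)\ge\lambda(B_x)/D-\lambda(B_x)/(4D)$. In particular,
\begin{equation}\label{eq:bothlarge}
\min\{\mu(B_x),\nu(B_x)\}\ge\frac{\lambda(B_x)}{2D}.
\end{equation}

We verify \eqref{eq:strassen} for the closed set $F=\{(x,y):|x-y|\le12\rho(x)\}$. Let $A\subset X$ be compact and nonempty, and set
\[
v=\frac{\dist(\cdot,A)}{\rho},\qquad\phi=\min\Big\{1,\frac{(10-v)_+}{8}\Big\},\qquad Y=X\cap\{2\le v\le10\}.
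\]
We must show that $\nu(A)\le\mu(v\le12)$. For all $x,y$,
\[
|v(y)-v(x)|\le\frac{|x-y|}{\rho(y)}\Big(1+\frac{v(x)}{20}\Big).
\]
It follows that $|\nabla\phi|\le\frac{3}{16\rho}\one_Y$ on $X$. It also follows that $|v-v(x)|\le30/19<2$ on $B_x$ when $x\in Y$. On such a ball, $0<v<12$ and $|\phi-\phi(x)|\le1/4$. So either $\phi\ge1/4$ throughout $B_x$, or $1-\phi\ge1/4$ throughout $B_x$.

Choose disjoint balls $B_i=B_{x_i}$ with $x_i\in Y$ and $Y\subset\bigcup_i5B_i$. On $5B_i$ we have $\rho\ge\frac34\rho(x_i)$, so \eqref{eq:dual} and \eqref{eq:smallflux} give
\[
\left|\int\phi\dd(\mu-\nu)\right|\le\sum_i\frac1{\rho(x_i)}\int_{5B_i}w\dd\lambda\le\frac1{8D}\sum_i\lambda(B_i).
\]
The alternative above and \eqref{eq:bothlarge} give
\[
\int_{\{v\le12\}}(1-\phi)\dd\mu+\int_{\{v>0\}}\phi\dd\nu\ge\frac1{8D}\sum_i\lambda(B_i).
\]
Since $\phi=1$ on $A=\{v=0\}$ and $\phi=0$ on $\{v>12\}$, we conclude that
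\[
\mu(v\le12)-\nu(A)=\int\phi\dd(\mu-\nu)+\int_{\{v\le12\}}(1-\phi)\dd\mu+\int_{\{v>0\}}\phi\dd\nu\ge0.
\]
Strassen's theorem provides the coupling.
\end{proof}

\begin{remark}
Let $\lambda$ be an absolutely continuous doubling probability measure, and let $\nu$ be a probability measure on $X$ with $\nu-\lambda=\nabla\cdot(E\lambda)$ in $\R^d$. Then \eqref{eq:dual} holds with $\mu=\lambda$ and $w=|E|$. Since $Tw$ is at most the Hardy--Littlewood maximal function of $w$ with respect to $\lambda$, we get $\W_p(\lambda,\nu)\le C_D\|E\|_{\LL_p(\lambda)}$ for $2\le p\le\infty$. For such measures, the factor $p$ in the comparison of \cite{DNS,Ledoux} can thus be replaced by a constant.
\end{remark}

\subsection{Transfer of approximation rates}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\lambda$ be admissible, and let $\mu,\nu$ be probability measures on $X$ with $\mu\ge\lambda$. Put $\sigma=|\mu-\nu|$ and $\Lambda=\max\{1,\sigma(X)/\lambda(X)\}$. There is $\pi\in\Pi(\mu,\nu)$ such that
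\begin{equation}\label{eq:main1}
|x-y|\le C\,R\sigma(x)\qquad\text{for $\pi$-a.e. }(x,y),
\end{equation}
and, for every $p\in[1,\infty]$,
\begin{equation}\label{eq:main2}
\W_p(\mu,\nu)\le\|x-y\|_{\LL_p(\pi)}\le C\Lambda^{1/p}\|R\sigma\|_{\LL_p(\lambda)}\le C\|M\sigma\|_{\LL_p(\lambda)}.
\end{equation}
The constant $C$ depends only on $D$, $S$ and $\kappa$.
\end{theorem}

\begin{proof}
Since $\mu$ may be much larger than $\lambda$, we first set aside mass that need not move. Let $\mu_0=\lambda\vee(\mu-\nu)_+$ be the least measure that dominates both $\lambda$ and $(\mu-\nu)_+$, and let $\nu_0=\mu_0-(\mu-\nu)$. Then
\[
\lambda\le\mu_0\le\lambda+\sigma,\qquad\nu_0\ge0,\qquad\mu-\mu_0=\nu-\nu_0\ge0.
\]
If $\phi$ is Lipschitz with median $c$, then Proposition~\ref{prop:poincare} gives
\[
\left|\int\phi\dd(\mu_0-\nu_0)\right|\le\int|\phi-c|\dd\sigma\le C\int|\nabla\phi|\,M\sigma\dd\lambda .
\]
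By Proposition~\ref{prop:coupling} and Lemma~\ref{lem:max}(ii), some $\pi_0\in\Pi(\mu_0,\nu_0)$ satisfies \eqref{eq:main1}. So does
\[
\pi=\pi_0+(\mathrm{id},\mathrm{id})_\#(\mu-\mu_0)\in\Pi(\mu,\nu).
\]
Only $\pi_0$ contributes to the cost, so $\|x-y\|_{\LL_p(\pi)}\le C\|R\sigma\|_{\LL_p(\lambda+\sigma)}$. Lemma~\ref{lem:max}(iii) now gives \eqref{eq:main2}.
\end{proof}

For Lebesgue measure, we obtain the following extension of \eqref{eq:HK}.

\begin{corollary}\label{cor:lebesgue}
Let $\Omega\subset\R^d$, $d\ge1$, be a Sobolev--Poincar\'e domain, and let $m>0$. Let $\mu\ge m\one_\Omega\dd x$ and $\nu$ be probability measures on $\overline\Omega$. Then some $\pi\in\Pi(\mu,\nu)$ satisfies
\begin{equation}\label{eq:pointleb}
|x-y|\le\frac{C_\Omega}{m}\sup_{r>0}\frac{|\mu-\nu|(B(x,r))}{r^{d-1}}\qquad\text{for $\pi$-a.e. }(x,y).
\end{equation}
If $\mu=f\dd x$ and $\nu=g\dd x$ for densities $f,g$ on $\Omega$, then \eqref{eq:endpointintro} holds, and
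\[
\W_p(\mu,\nu)\le C_\Omega\,m^{-1/p'}\|f-g\|_{\LL_p(\Omega)}\qquad\text{for all }p\in[1,\infty].
\]
\end{corollary}

\begin{proof}
Take $\lambda=m\one_\Omega\dd x$. By \eqref{eq:volume}, $M\sigma(x)$ is bounded by the right side of \eqref{eq:pointleb}, so \eqref{eq:main1} gives \eqref{eq:pointleb}. H\"older's inequality on each ball then gives \eqref{eq:endpointintro}. Finally,
\[
M\sigma(x)\le C_\Omega m^{-1}\int_\Omega|x-z|^{1-d}|f-g|(z)\dd z .
\]
By Young's inequality, this integral operator has norm at most $C_dL$ on every $\LL_p(\Omega)$. Now apply \eqref{eq:main2}.
\end{proof}

\subsection{Lower bounds}

The next proposition shows that $R$ is the right quantity for every shape of added mass.

\begin{proposition}\label{prop:lower}
Let $\lambda$ be an admissible probability measure, and let $1<p\le\infty$. Let $\tau$ be any measure on $X$ of mass $\eps\in(0,1]$, and put $\nu=(1-\eps)\lambda+\tau$. Then $R|\lambda-\nu|\le2R\tau$ and
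\[
\W_p(\lambda,\nu)+L\eps\asymp\|R\tau\|_{\LL_p(\lambda)},
\]
with constants depending only on $D,S,\kappa$ and $p$.
\end{proposition}

\begin{proof}
We have $R\tau\ge L\eps$ and $|\lambda-\nu|\le\tau+\eps\lambda$. Hence $R|\lambda-\nu|\le2R\tau$, and Theorem~\ref{thm:main} bounds the left side by the right side.

For the converse, let $\pi\in\Pi(\lambda,\nu)$ be optimal, let $t\ge2DL\eps$, and put $c=1/(4D^2)$. If $R\tau(z)>t$, there is a ball $B=B(z,r)$ with $t<r\le L$ and $r\tau(B)>t\lambda(B)$. Then
\[
\frac t2\lambda(B)\le r\big(\tau(B)-\eps D\lambda(B)\big)\le r\int\chi_B\dd(\nu-\lambda)\le\int_{\{y\in2B\}}|x-y|\dd\pi .
\]
In the last integral, pairs with $|x-y|\le ct$ have $x\in3B$, so they contribute at most $t\lambda(B)/4$. Applying the covering lemma to the balls $2B$ gives
\[
\lambda(R\tau>t)\le\frac{4D^4}{t}\int_{\{|x-y|>ct\}}|x-y|\dd\pi,\qquad t\ge2DL\eps .
\]
For $p=\infty$, the right side vanishes once $ct\ge\W_\infty(\lambda,\nu)$. For $p<\infty$, multiply by $pt^{p-1}$ and integrate to get
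\[
\|R\tau\|_{\LL_p(\lambda)}^p\le(2DL\eps)^p+4D^4p'c^{1-p}\,\W_p(\lambda,\nu)^p.\qedhere
\]
\end{proof}

\subsection{Necessity of the hypotheses}

\begin{theorem}\label{thm:converse}
For a nonempty bounded open set $\Omega\subset\R^d$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\Omega$ is a Sobolev--Poincar\'e domain;
\item for all $m,\mu,\nu$ as in Corollary~\ref{cor:lebesgue}, some coupling satisfies \eqref{eq:pointleb};
\item $\W_\infty(f\dd x,g\dd x)\le C\|f-g\|_{\LL_d(\Omega)}$ for $f=1/|\Omega|$ and all densities $g$ with $f/2\le g\le2f$.
\end{enumerate}
Moreover, let $\lambda$ be a doubling probability measure such that, for some $c>0$,
\begin{equation}\label{eq:growth}
\lambda(B(x,s))/s\ge c\,\lambda(B(x,r))/r,\qquad x\in X,\quad0<r\le s\le L.
\end{equation}
Then the conclusion \eqref{eq:main1} holds for all $\mu,\nu$, with a uniform constant, if and only if $\lambda$ is admissible.
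\end{theorem}

\begin{proof}
We use the usual linearization. Let $\lambda$ be a probability measure, let $h$ be bounded with $\int h\dd\lambda=0$, and suppose that $\W_\infty(\lambda,(1+th)\lambda)\le Kt$ for small $t>0$. For Lipschitz $u$, an optimal coupling gives
\[
t\int uh\dd\lambda\le\int\sup_{B(x,Kt)}|u-u(x)|\dd\lambda(x).
\]
Divide by $t$ and let $t\to0$. The resulting integrands are uniformly bounded, so Fatou's lemma gives
\begin{equation}\label{eq:linear}
\int uh\dd\lambda\le K\int|\nabla u|\dd\lambda .
\end{equation}

Corollary~\ref{cor:lebesgue} shows that (i) implies (ii), and H\"older's inequality shows that (ii) implies (iii). Under (iii), inequality \eqref{eq:linear} gives $\int_\Omega uh\le C\|h\|_{\LL_d(\Omega)}\|\nabla u\|_{\LL_1(\Omega)}$ for all bounded $h$ of mean zero. By duality this is \eqref{eq:SP}.

In the last assertion, only necessity remains to be shown. Let $B=B(x,r)$ and $u$ be as in \eqref{eq:S}. If $r>L$, replace $B$ by $B(x,L)$. In either case $|\nabla u|=0$ on $X\setminus B$. Put $n=\max\{2,\log_2D\}$, and let $\psi\ge0$ be bounded and supported in $B$, with $\av{\psi^n}_B\le1$. Choose $a\in[0,2\lambda(B)]$ so that $h=\psi-a\one_{\{u=0\}}$ has mean zero.

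We claim that $M(|h|\lambda)\le Cr$. First, $aL\le Cr$ by \eqref{eq:growth}. Next, let $B'=B(y,s)$ meet $B$, with $y\in X$ and $s\le L$. If $s\le r$, H\"older's inequality and doubling give
\[
s\av{\psi}_{B'}\le s\big(\lambda(B)/\lambda(B')\big)^{1/n}\le Cr.
\]
If $s>r$, then $B(x,s)\subset3B'$, and \eqref{eq:growth} gives $s\av{\psi}_{B'}\le D^2s\lambda(B)/\lambda(B(x,s))\le Cr$. This proves the claim.

By \eqref{eq:main1}, we may therefore take $K=Cr$ in \eqref{eq:linear}. Since $uh=u\psi$, we get $\av{u\psi}_B\le Cr\av{|\nabla u|}_B$. Taking the supremum over $\psi$ gives \eqref{eq:S} with $\kappa=n'$.
\end{proof}

\section{Sharp approximation rates}\label{sec:rates}

We now answer Question~\ref{Q:rates}. On an interval, \eqref{eq:endpointintro} already gives linear transfer for all $p,q$ when the target is bounded below. In this section $d\ge2$, and we assume one of the following.
\begin{enumerate}[(A)]
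\item $\beta=0$, and $\Omega$ is a Sobolev--Poincar\'e domain.
\item $\beta>0$, and $\Omega$ is a John domain with $|\{x\in\Omega:\delta(x)\le\ell\}|\asymp\ell^k$ for $0<\ell\le L$ and some $k\in(0,1]$.
\end{enumerate}
Lipschitz domains have $k=1$, while $k<1$ allows fractal boundaries. Put $N=d+\beta$. For $p,q\in[1,\infty]$ let
\[
\tint=q\Big(\frac1p+\frac1d\Big),\qquad\tpt=\frac{1+(d+\beta)/p}{\beta+d/q},\qquad\tlay=\frac{1+(k+\beta)/p}{\beta+k/q}.
\]
These exponents come from errors located in an interior ball, near a boundary point, and along a boundary layer. Set $\theta=\min\{1,\tint\}$ in case (A) and $\theta=\min\{1,\tint,\tpt,\tlay\}$ in case (B). Finally, let
\[
\omega(\eps)=\eps^\theta\log^b(e+1/\eps),\qquad
b=\begin{cases}1/p,&\text{if }q=1\text{ and }p=N',\\ 1/p-1/q,&\text{in case (B), if }p<q\text{ and }\tlay=1,\\ 0,&\text{otherwise.}\end{cases}
\]
If $b>0$, then $\theta=1$ and $b\le1$. Hence $\omega$ is continuous and increasing, with $\omega(0)=0$.

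\subsection{Transfer from Lebesgue norms}

\begin{theorem}\label{thm:rates}
Assume (A) or (B), and let $p,q\in[1,\infty]$ and $m>0$. Let $\mc F,\mc A\subset\LL_q(\Omega)$ be classes of densities, with $f\ge m\delta^\beta$ for all $f\in\mc F$. Then
\begin{equation}\label{eq:rates}
\W_p(f\dd x,g\dd x)\le C\omega(\|f-g\|_{\LL_q(\Omega)}),\qquad f\in\mc F,\ g\in\mc A,
\end{equation}
with $C=C_{\Omega,\beta,m,p,q}$. Consequently,
\[
\mc E(\mc M_{\mc F},\mc M_{\mc A})_{\W_p}\le C\omega(\mc E(\mc F,\mc A)_{\LL_q}),\qquad
\dist(f\dd x,\mc M_{\mc A})_{\W_p}\le C\omega(\dist(f,\mc A)_{\LL_q}).
\]
These bounds are sharp: for $f=\delta^\beta/\int_\Omega\delta^\beta$ and every sufficiently small $\eps>0$, there is a density $g$ with $\|f-g\|_{\LL_q(\Omega)}\le\eps$ and $\W_p(f\dd x,g\dd x)\ge c\,\omega(\eps)$.
\end{theorem}

\begin{proof}
Sharpness is proved in Appendix~\ref{app:sharp}. The bounds on approximation power follow from \eqref{eq:rates} by taking infima and suprema.

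To prove \eqref{eq:rates}, let $h=|f-g|$, extended by zero, and let $\eps=\|h\|_{\LL_q}$. Since $\W_p\le L$, we may assume $0<\eps\le1$. Take $\lambda=m\delta^\beta\one_\Omega\dd x$ and $\sigma=h\dd x$. Since $\Lambda\le2/\lambda(X)$, Theorem~\ref{thm:main} reduces the problem to
\begin{equation}\label{eq:goal}
\|R\sigma\|_{\LL_p(\lambda)}\lesssim\omega(\eps).
\end{equation}

\emph{Step 1: $q=1$.} Here $\theta=\min\{1,1/p+1/N\}$. If $R\sigma(x)>t$, some ball $B=B(x,r)$ with $t<r\le L$ satisfies $r\sigma(B)>t\lambda(B)$. By \eqref{eq:volume}, $\lambda(B)\gtrsim r^N$, so
\[
\sigma(B)\gtrsim t\lambda(B)^{1/N'}\gtrsim t^N.
\]
Thus $R\sigma\lesssim\eps^{1/N}$, which settles $p=\infty$. The covering lemma also gives
\[
\lambda(R\sigma>t)\lesssim t^{-N'}\sum_i\sigma(B_i)^{N'}\le(\eps/t)^{N'}.
\]
For $p<\infty$ it follows that
\[
\|R\sigma\|_{\LL_p(\lambda)}^p\lesssim\eps^p+\eps^{N'}\int_\eps^{C\eps^{1/N}}t^{p-1-N'}\dd t\lesssim
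\begin{cases}\eps^p,&p<N',\\ \eps^p\log(e+1/\eps),&p=N',\\ \eps^{1+p/N},&p>N'.\end{cases}
\]

\emph{Step 2: $q>1$, case (A).} Let $h_r(x)$ be the Lebesgue average of $h$ over $B(x,r)$, and let $H=\sup_{r>0}h_r$. Then $h\le H$ a.e., and $\|H\|_{\LL_q}\lesssim\eps$ by the maximal theorem. Put $\gamma=\min\{1,\tint\}$. Put $s=\min\{1,q/p\}$ if $p<\infty$, and $s=0$ if $p=\infty$. Then $s\le\gamma$ and $(\gamma-s)d/q\le1$.

We interpolate pointwise, in the manner of Hedberg \cite{Hed}. Since $\min\{1,A\}\le A^\gamma$, for $0<t\le1$ we have
\begin{equation}\label{eq:hedberg}
0\le A\le\min\{Y,\,t^{-d/q}a\}\quad\Longrightarrow\quad t\min\{1,A\}\le\min\{1,\,a^{\gamma-s}Y^s\}.
\end{equation}
In case (A), $\sigma(B(x,r))/\lambda(B(x,r))\asymp h_r(x)\lesssim\min\{H(x),r^{-d/q}\eps\}$. Taking $t=r/L$ in \eqref{eq:hedberg} gives $R\sigma\lesssim\eps^{\gamma-s}H^s$. Since $sp\le q$ when $p<\infty$, we get $\|R\sigma\|_{\LL_p(\lambda)}\lesssim\eps^\gamma$. This is \eqref{eq:goal}.

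\emph{Step 3: $q>1$, case (B), localization.} For each $\ell=2^{-n}L$ with $n\ge0$, choose a maximal $\ell$-separated subset of $\{x\in\overline\Omega:\delta(x)\le\ell\}$. Let $\mc Q_\ell$ be the family of balls of radius $\ell$ about its points. For $Q=B(z,\ell)\in\mc Q_\ell$, set
\[
U_Q=\{y\in\Omega\cap2Q:\delta(y)\ge2c_0\ell\}.
\]
On $U_Q$ we have $2c_0\ell\le\delta\le3\ell$. Hence the sets $U_Q$, taken over all scales, have bounded overlap. By \eqref{eq:cork}, $U_Q$ contains a ball $B_Q\subset B(z,3\ell/8)$ of radius $c_0\ell$. For fixed $\ell$, the balls $B_Q$ are disjoint subsets of $\Omega\cap\{\delta\le3\ell\}$, while $\mc Q_\ell$ covers $\Omega\cap\{\delta\le\ell\}$. Thus
\begin{equation}\label{eq:count}
\#\mc Q_\ell\asymp\ell^{k-d}.
\end{equation}
Define $e_Q=\|H\|_{\LL_q(U_Q)}$ and $a_Q=\ell^{-\beta-d/q}e_Q$. Writing $\|\cdot\|_q$ for the norm of a sequence, bounded overlap gives $\|(e_Q)\|_q\lesssim\eps$.

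Given $x\in\Omega$ and $r\le L$, choose $\ell$ with $\ell/2<\max\{r,\delta(x)\}\le\ell$, and choose $Q\in\mc Q_\ell$ containing $x$. By \eqref{eq:volume},
\[
\sigma(B(x,r))/\lambda(B(x,r))\asymp\ell^{-\beta}h_r(x).
\]
If $r\le\ell/4$, then $B(x,r)\subset U_Q$, and so
\[
\ell^{-\beta}h_r(x)\lesssim\min\{\ell^{-\beta}H(x),\,(r/\ell)^{-d/q}a_Q\}.
\]
If $r>\ell/4$, then $h_r(x)\lesssim h_{4\ell}(y)\le H(y)$ for all $y\in U_Q$, and so $\ell^{-\beta}h_r(x)\lesssim a_Q$. By \eqref{eq:hedberg}, we conclude that $R\sigma\lesssim\sup_QF_Q$ on $\Omega$, where
\[
F_Q=\ell\,\one_Q\min\big\{1,\ a_Q+a_Q^{\gamma-s}(\ell^{-\beta}H)^s\one_{U_Q}\big\}.
\]
Since $\delta\le2\ell$ on $Q$, H\"older's inequality gives
\[
\|F_Q\|_{\LL_p(\lambda)}\lesssim n_Q:=\ell^{1+N/p}\min\{1,a_Q\}^\gamma.
\]
Therefore $\|R\sigma\|_{\LL_p(\lambda)}\lesssim\|(n_Q)\|_p$.

\emph{Step 4: summation.} Suppose first that $p=\infty$ or $\theta p\ge q$. Since $\theta\le\gamma$ and $\theta\le\tpt$,
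\[
n_Q\le\ell^{1+N/p-\theta(\beta+d/q)}e_Q^\theta\lesssim e_Q^\theta .
\]
Hence $\|(n_Q)\|_p\lesssim\|(e_Q)\|_q^\theta\lesssim\eps^\theta$.

Now suppose that $p<\infty$ and $\theta p<q$, so that $\theta\le s$. Put $z_\ell=\ell^{\beta+k/q}$ and $\eps_\ell=\|(e_Q)_{Q\in\mc Q_\ell}\|_q$. Then $\|(\eps_\ell)\|_q\lesssim\eps$. Using $s\le\gamma$, $sp\le q$, H\"older's inequality and \eqref{eq:count}, we obtain
\[
\sum_{Q\in\mc Q_\ell}n_Q^p\le\ell^{p+N}\sum_{Q\in\mc Q_\ell}\min\{1,a_Q\}^{sp}\lesssim z_\ell^{\,p\tlay}\min\{1,\eps_\ell/z_\ell\}^{sp}.
\]
The numbers $z_\ell$ form a geometric sequence. The scales with $z_\ell\le\eps$ therefore contribute at most $C\eps^{p\tlay}\le C\eps^{p\theta}$. There are $J\lesssim\log(e+1/\eps)$ other scales, and they contribute at most
\[
C\sum_{z_\ell>\eps}z_\ell^{\,p(\tlay-s)}\eps_\ell^{sp}.
\]
If $\tlay\ne s$, this is at most $C\eps^{p\min\{s,\tlay\}}\le C\eps^{p\theta}$. If $\tlay=s$, H\"older's inequality bounds it by $C\eps^{sp}J^{1-sp/q}$. When $q\le p$, the power of $J$ is zero. When $q>p$, we have $s=\tlay=1$, and the bound is $C\eps^pJ^{pb}$. This proves \eqref{eq:goal}.
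\end{proof}

\subsection{Approximation Scheme Examples}

A scheme for functions need not produce densities. Since we impose no lower bound on the approximant, it is enough to take the positive part and normalize. This does not require knowing $m$.

\begin{corollary}
Assume (A) or (B), and let $f\in\LL_q(\Omega)$ be a density with $f\ge m\delta^\beta$. Let $u$ satisfy $\eps:=\|f-u\|_{\LL_q(\Omega)}\le\frac12|\Omega|^{-1/q'}$. Then $g=u_+/\int_\Omega u_+$ is a density, and
\[
\W_p(f\dd x,g\dd x)\le C\omega\big(4|\Omega|^{1/q'}\|f\|_{\LL_q(\Omega)}\,\eps\big).
\]
\end{corollary}

\begin{proof}
We have $|f-u_+|\le|f-u|$, so $Z=\int_\Omega u_+$ satisfies $|Z-1|\le|\Omega|^{1/q'}\eps\le1/2$. Hence $\|f-g\|_{\LL_q}\le2\eps+2|\Omega|^{1/q'}\|f\|_{\LL_q}\eps$. Since $|\Omega|^{1/q'}\|f\|_{\LL_q}\ge1$, Theorem~\ref{thm:rates} gives the claim.
\end{proof}

For example, let $f\ge m$ be a density on a cube, with weak derivatives up to order $n$ in $\LL_d$. Piecewise polynomials of degree less than $n$ on a grid of width $\ell$ approximate $f$ in $\LL_d$ with error $O(\ell^n)$. The normalized approximants then have error $O(\ell^n)$ in $\W_\infty$, and hence in every $\W_p$.

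The pointwise bound also describes the effect of a local error. If $f\ge m$ and $f-g$ is supported in a set $V$, then the coupling in \eqref{eq:pointleb} moves a point $x\notin\overline V$ by at most $C_\Omega m^{-1}\|f-g\|_{\LL_1}\dist(x,V)^{1-d}$.

\section{Conclusion}

We summarize the results and how they compare with \eqref{eq:HK}.
\begin{enumerate}
\item \textbf{Pointwise transfer (Theorem~\ref{thm:main}, Corollary~\ref{cor:lebesgue}).} One coupling controls the displacement of each point. It yields \eqref{eq:HK} uniformly in $1\le p\le\infty$, for arbitrary approximants, together with the endpoint bound from $\LL_d$ to $\W_\infty$.
\item \textbf{Sharp rates (Theorem~\ref{thm:rates}).} The worst-case transfer from $\LL_q$ to $\W_p$ is determined up to constants for all $p,q$ and all power-law decay at the boundary.
\item \textbf{Converses (Proposition~\ref{prop:lower}, Theorem~\ref{thm:converse}).} The truncated maximal function gives the cost of adding any prescribed mass, up to a term linear in that mass. For targets bounded below, the Sobolev--Poincar\'e inequality is exactly the condition needed on the domain.
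\end{enumerate}

\appendix

\section{Proof of Proposition~\ref{prop:admissible}}\label{app:admissible}

Suppose that $P=\{u\ne0\}$ satisfies $\lambda(P)\le\lambda(X)/2$. Then for every $c\in\R$ and $\kappa\in[1,\infty]$,
\begin{equation}\label{eq:half}
\|u\|_{\LL_\kappa(\lambda)}\le\|(u-c)\one_P\|_{\LL_\kappa(\lambda)}+\|c\one_{X\setminus P}\|_{\LL_\kappa(\lambda)}\le2\|u-c\|_{\LL_\kappa(\lambda)}.
\end{equation}

Let $\beta=0$. By \eqref{eq:SP} and \eqref{eq:half}, such functions satisfy $\|u\|_{\LL_{d'}(\Omega)}\le C\|\nabla u\|_{\LL_1(\Omega)}$. Since $\lambda(B(x,r))^{1/d}\lesssim r$, this gives \eqref{eq:S} with $\kappa=\min\{2,d'\}$.

Now fix $x\in\overline\Omega$. The function $V(r)=|\Omega\cap B(x,r)|$ is positive and locally Lipschitz. If $V(r)<|\Omega|/2$, test the same inequality with the radial cutoff that falls linearly from $1$ to $0$ between radii $r$ and $r+t$. Letting $t\to0$ gives $V(r)^{1-1/d}\le CV'(r)$ for almost every such $r$. Integration yields $V(r)\ge\min\{|\Omega|/2,cr^d\}$. This proves \eqref{eq:volume}, and hence doubling.

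Let $\beta>0$. Estimate \eqref{eq:volume} is immediate when $r\le\delta(x)/2$, and otherwise it follows from \eqref{eq:cork}. It again implies doubling. We use the representation formula of Drelichman and Dur\'an \cite{DD}: on a John domain, for each Lipschitz $u$ there is a constant $c_u$ such that
\[
|u(x)-c_u|\le C_\Omega\int_{\{y\in\Omega:\,|x-y|\le C_\Omega\delta(y)\}}\frac{|\nabla u(y)|}{|x-y|^{d-1}}\dd y,\qquad x\in\Omega .
\]
Put $N=d+\beta$ and $\kappa=N'<d'$. Where the kernel is nonzero, $\delta(x)\lesssim\delta(y)$. Its $\LL_\kappa(\lambda)$ norm in the variable $x$ is therefore at most $C\delta(y)^{N/\kappa+1-d}=C\delta(y)^\beta$. Minkowski's inequality and \eqref{eq:half} give, for $u$ and $B$ as in \eqref{eq:S},
\[
\av{u^\kappa}_B^{1/\kappa}\le C\lambda(B)^{1/N}\av{|\nabla u|}_B .
\]
If $r\ge\delta(x)/2$, then $\lambda(B)^{1/N}\lesssim r$, and \eqref{eq:S} follows. If $r<\delta(x)/2$, then $B\subset\Omega$ and the weight is comparable to a constant on $B$. In that case \eqref{eq:S} follows from the Sobolev inequality in $\R^d$ and H\"older's inequality. \qed

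\section{Sharpness in Theorem~\ref{thm:rates}}\label{app:sharp}

Let $f=\delta^\beta/\int_\Omega\delta^\beta$. Since $\omega(\eps/C)\asymp\omega(\eps)$, it suffices to find $g$ with $\|f-g\|_{\LL_q}\lesssim\eps$ and $\W_p(f\dd x,g\dd x)\gtrsim\omega(\eps)$.

Fix a nonzero, odd, smooth function $\psi$ supported in the unit ball. Take finitely many disjoint balls $B_i=B(y_i,r_i)\subset\Omega$ with $\delta\asymp\ell_i$ on $B_i$, and numbers $t_i\in[0,1]$. Put $\psi_i=\psi((\cdot-y_i)/r_i)$ and
\[
g=f+c\sum_it_i\ell_i^\beta\psi_i .
\]
For a small fixed $c$, this is a density with $f/2\le g\le2f$. We claim that
\begin{equation}\label{eq:bumps}
\|f-g\|_{\LL_q}\lesssim\big\|(t_i\ell_i^\beta r_i^{d/q})\big\|_q,\qquad
\W_p(f\dd x,g\dd x)\gtrsim\big\|(t_ir_i(\ell_i^\beta r_i^d)^{1/p})\big\|_p .
\end{equation}
The first bound is clear. For the second, let $\pi$ be any coupling, and let $E_i=\{(x,y):x\in B_i\text{ or }y\in B_i\}$. Then $\pi(E_i)\lesssim\ell_i^\beta r_i^d$, and
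\[
t_i\ell_i^\beta r_i^d\lesssim\int\psi_i(g-f)\dd x\lesssim\frac1{r_i}\int_{E_i}|x-y|\dd\pi\lesssim\frac{(\ell_i^\beta r_i^d)^{1/p'}}{r_i}\|(x-y)\one_{E_i}\|_{\LL_p(\pi)}.
\]
Each pair $(x,y)$ lies in at most two of the sets $E_i$, so \eqref{eq:bumps} follows.

The following choices all have $\|f-g\|_{\LL_q}\lesssim\eps$. The last two apply in case (B), and use the balls $B_Q$ from Step 3 and the count \eqref{eq:count}.
\begin{enumerate}[(i)]
\item One fixed ball with $t=\eps$ gives $\W_p\gtrsim\eps$.
\item If $q<\infty$, one ball of radius $\eps^{q/d}$ about a fixed interior point, with $t=1$, gives $\W_p\gtrsim\eps^{\tint}$.
\item One ball $B_Q$ with $\ell^{\beta+d/q}\asymp\eps$ and $t=1$ gives $\W_p\gtrsim\eps^{\tpt}$.
\item All the balls $B_Q$, $Q\in\mc Q_\ell$, with $\ell^{\beta+k/q}\asymp\eps$ and $t=1$, give $\W_p\gtrsim\eps^{\tlay}$.
\end{enumerate}
This proves sharpness when $b=0$.

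Suppose next that (B) holds, $p<q$ and $\tlay=1$. Keep only every $n_0$-th dyadic scale, where $2^{n_0}>3/(2c_0)$. The balls $B_Q$ at these scales are then all disjoint. Among the retained scales, $J\asymp\log(1/\eps)$ satisfy $z_\ell=\ell^{\beta+k/q}\ge\eps$. At each of these use all the balls $B_Q$, with $t=\eps J^{-1/q}/z_\ell\le1$. Each scale contributes a block of norm comparable to $\eps J^{-1/q}$ to each sequence in \eqref{eq:bumps}. Hence $\|f-g\|_{\LL_q}\lesssim\eps$ and $\W_p\gtrsim\eps J^{1/p-1/q}$.

Finally, suppose that $q=1$ and $p=N'$. Let $\lambda=f\one_\Omega\dd x$ and fix $z\in\partial\Omega$. By \eqref{eq:volume}, $\lambda(B(z,r))\asymp r^N$ for $r\le L$. Put
\[
B_0=B(z,\eps^{1/N}),\qquad\tau=\eps\frac{\lambda|_{B_0}}{\lambda(B_0)},\qquad g\dd x=(1-\eps)\lambda+\tau.
\]
Then $\|f-g\|_{\LL_1}\le2\eps$. If $\eps^{1/N}\le r\le L/2$ and $x\in X\cap B(z,r)$, the ball $B(x,2r)$ contains $B_0$, so $R\tau(x)\gtrsim\eps r^{1-N}$. It follows that
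\[
\lambda(R\tau\ge t)\gtrsim(\eps/t)^{N'}\qquad\text{for }C\eps\le t\le c\eps^{1/N}.
\]
Hence $\|R\tau\|_{\LL_p(\lambda)}\gtrsim\eps\log^{1/p}(1/\eps)$. For small $\eps$, Proposition~\ref{prop:lower} gives the same lower bound for $\W_p(f\dd x,g\dd x)$. \qed

\end{document}
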